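# A Bartlett Correctable Empirical Likelihood for Random Forests and Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest grown on subsamples of size $s$ out of $n$ has an effective sample size of only $m=n/s$, yet its confidence intervals have been justified only to first order. We construct an empirical likelihood (EL) for ensembles that is accurate to higher order. It is the independence polynomial of the graph that records which trees share data. This polynomial is an exact likelihood ratio in finite samples, and it reduces to Owen's EL when no trees overlap. With subsamples drawn fold by fold, it obeys Wilks' theorem without a Monte Carlo correction and can attain the interval length of the complete forest. Our main theorem shows that it is Bartlett correctable. With $N$ trees, $m\le N\le m^{2-\delta}$, the coverage error is $m^{o(1)}/N$ under Cramér's condition and $m^{1/2+o(1)}/N$ without any smoothness condition. The results cover honest random forests, and a smoothed version holds for any bounded data with a dependency graph.

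## 1. Introduction

A random forest (Breiman, 2001) averages trees fitted to resamples of the data. When each tree is deep and uses $s$ of the $n$ observations, the prediction at a point rests on about $m=n/s$ observations, up to logarithmic factors. Controlling the bias forces $s$ to be close to $n$ (Wager and Athey, 2018). Thus $m$ grows slowly, and the error of a first-order approximation matters much more than it does for a sample mean.

Likelihood theory has a classical remedy. Dividing a log-likelihood ratio by its expectation, the Bartlett correction, reduces the coverage error from $n^{-1}$ to $n^{-2}$. Empirical likelihood (EL; Owen, 1988) shares this property (DiCiccio, Hall and Romano, 1991).

Chiang, Matsushita and Otsu (2025a) introduced EL to random forests. They apply Owen's construction to jackknife pseudo-values, show that Monte Carlo noise distorts the limit when trees are few, and restore the $\chi^2_1$ limit by a modification. Their theory is of first order. Because pseudo-values are dependent, their criterion need not satisfy the Bartlett identities on which higher-order likelihood theory rests. This paper asks whether an ensemble has a likelihood that does.

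It has one, with a simple form. Let $h_1,\dots,h_B$ be the tree predictions. If they were independent, Owen's dual likelihood for their mean would be $\prod_b\{1+\lambda(h_b-\theta)\}$. We expand this product and *delete every term containing two trees that share an observation*. The remaining polynomial has expectation exactly one and is positive for small $\lambda$. It is therefore a likelihood ratio, and all Bartlett identities hold in finite samples.

We establish three results for the resulting statistic.

1. It is asymptotically $\chi^2_1$ without modification. Its confidence region can have the center and length of the oracle interval based on the complete forest (Theorem 2).
2. After an explicit Bartlett correction computed from the same trees, its coverage error is nearly $m^{-2}$, or nearly $m^{-3/2}$ if the trees may have lattice outputs (Theorem 3). No noise is added to the statistic, because the random selection of subsamples supplies the smoothing.
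3. The construction uses only the dependency graph. It therefore also gives a Bartlett correctable EL for dyadic and multiway clustered data, with a small added smoothing term (Theorem 4).

Theorem 5 applies these results to the regression function of an honest forest.

Our conditions are stronger than those of the first-order theory. Subsamples are unions of folds, the learner has all moments, and its variance ratio grows more slowly than any power of $m$. We treat two-sided inference on a scalar parameter.

### 1.1 Literatures

First-order inference for forests was developed by Wager, Hastie and Efron (2014), Mentch and Hooker (2016), and Wager and Athey (2018); see RoyChowdhury and Lam (2026) for a recent bootstrap method. Peng, Coleman and Mentch (2022) and Miglioli and Awan (2025) give Berry–Esseen bounds for incomplete $U$-statistics. We know of no earlier higher-order accurate interval for kernels of growing order.

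The closest higher-order result is due to Shao, Xia and Zhang (2023). For nondegenerate kernels of fixed order and $N\le n^2$ subsamples, their Cornish–Fisher intervals have error $O(N^{-1/2}\log^{1/2}n)$ after Gaussian noise is added. Their method also handles one-sided inference. For two-sided inference, Theorem 3(ii) essentially squares this bound, and it allows the order to grow.

Jackknife EL is due to Jing, Yuan and Zhou (2009). In the multiway EL of Chiang, Matsushita and Otsu (2025b), the second-order error is reduced but not removed. Kitamura (1997) obtained a Bartlett correction for blockwise EL under mixing. Disjoint subsamples were used for unbiased variance estimation by Wang and Lindsay (2014) and Xu, Zhu and Shao (2024).

We borrow several ideas. Mykland (1995) viewed EL as a parametric likelihood in its Lagrange multiplier, and the cumulant cancellations in Lemma 4 are those of Lawley (1956). The zero-free region and cluster expansion of the independence polynomial come from statistical mechanics (Scott and Sokal, 2005), and truncating its logarithm follows Barvinok (2016). Lemma 6 adapts the conditioning method used for symmetric statistics (van Zwet, 1984). A related self-smoothing effect was found for network moments by Zhang and Xia (2022).

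**Notation:** All limits are taken as $n\to\infty$. We write $a_n\le m^{o(1)}$ if $a_n\le m^\eta$ eventually for every $\eta>0$, and read other exponents containing $o(1)$ in the same way. The $L^q$ norm is $\|\cdot\|_q$. For a statistic $\ell$, set
$$\operatorname{err}(\ell)=\sup_{x}|\mathbb P(\ell\le x)-\mathbb P(\chi_1^2\le x)|.$$

## 2. Empirical likelihood from disjoint trees

Let $Z_1,\dots,Z_n$ be i.i.d. A base learner, called a tree, is a function $h=h_n(Z_1,\dots,Z_s,\omega)$ that is symmetric in the observations, where $\omega$ is independent auxiliary randomness. The target is $\theta_n=\mathbb E h$. Define
$$\zeta_s=\mathbb V(h),\quad \zeta_1=\mathbb V(\mathbb E[h\mid Z_1]),\quad r=\frac{\zeta_s}{s\zeta_1},\quad m=\frac ns,\quad v_n^2=\frac{s^2\zeta_1}{n}.$$
Let $\check\theta_n$ be the complete forest, which averages one tree from each of the $\binom ns$ subsamples. Its variance is asymptotic to $v_n^2$ when $r/m\to0$.

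Split the sample into $K$ folds of equal size, discarding fewer than $K$ observations if necessary. Let $I_n$ consist of all unions of $k$ folds, so that $s=kn/K$ and $m=K/k$. Select each $\iota\in I_n$ by an independent Bernoulli variable $\rho_\iota$ with mean $p=N/\binom Kk$. Grow one tree, with its own $\omega$, on each selected subsample. Denote the predictions by $h_1,\dots,h_B$ and their average by $\hat\theta_n$.

The choice $k=s$ is the usual Bernoulli design. We allow larger folds because two uniform subsamples almost always intersect when $s\gg\sqrt n$. Two random members of $I_n$ intersect with probability at most $k/m$.

Write $b\sim b'$ if trees $b$ and $b'$ share an observation; in particular $b\sim b$. Let the integer $\Delta$ bound the number of $b'$ with $b'\sim b$, for every $b$. Call a set of trees *disjoint* if no two distinct members are related by $\sim$. With $g_b=h_b-\theta$, define
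$$\Xi(\lambda)=\sum_{J\ \text{disjoint}}\lambda^{|J|}\prod_{b\in J}g_b,\qquad \ell(\theta)=2\sup_{\lambda\in\Lambda}\log\Xi(\lambda). \tag{1}$$
The empty set contributes $1$, and $\Lambda$ is the largest interval containing $0$ on which $\Xi\ge1$.

**Theorem 1.** *Condition on the selected subsamples.*

1. *At $\theta=\theta_n$, we have $\mathbb E\,\Xi(\lambda)=1$ for every $\lambda$.*
2. *If $\max_b|g_b|\le A$, then $\Xi(\lambda)>0$ for $|\lambda|\le1/(4A\Delta)$.*
3. *If no two trees overlap, $\ell(\theta)$ is Owen's EL statistic for the mean of $h_1,\dots,h_B$.*
4. *If $\theta\notin[\min_bh_b,\max_bh_b]$, then $\ell(\theta)=\infty$.*

The proof is in Appendix A.2.

For a bounded learner, $\Xi(\lambda)$ is thus the likelihood ratio of a one-parameter family whose score at zero is $B(\hat\theta_n-\theta_n)$. Finite-sample inference follows as in the betting approach of Waudby-Smith and Ramdas (2024). If $h\in[0,1]$ and $\Pi$ is a distribution on $[-1/(4\Delta),1/(4\Delta)]$, Markov's inequality shows that $\{\theta\in[0,1]:\int\Xi\,d\Pi<1/\alpha\}$ has coverage at least $1-\alpha$.

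The derivatives of $\log\Xi$ are explicit. For $\mathbf b=(b_1,\dots,b_j)$, with repetitions allowed, put $g_{\mathbf b}=g_{b_1}\cdots g_{b_j}$. The *overlap graph* of $\mathbf b$ has vertices $1,\dots,j$ and joins $i\ne i'$ when $b_i\sim b_{i'}$. Let $\mathcal C_j$ be the set of tuples whose overlap graph is connected. Let $\phi(\mathbf b)$ be the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of that graph. The Mayer expansion (Scott and Sokal, 2005, Section 2) states that near zero
$$\log\Xi(\lambda)=\sum_{j\ge1}\frac{\lambda^j}{j!}L_j,\qquad L_j=\sum_{\mathbf b\in\mathcal C_j}\phi(\mathbf b)g_{\mathbf b}. \tag{2}$$
We write
$$S=L_1=\sum_bg_b,\qquad V=-L_2=\sum_{(b,b'):\,b\sim b'}g_bg_{b'}.$$
For $j=3$, $\phi$ equals $1$ on a path and $2$ on a triangle.

At $\theta_n$, $V$ is exactly unbiased for $\mathbb V(S)$. It counts each overlapping pair once, whereas the jackknife weights a pair by the size of its overlap. This is why no Monte Carlo correction is needed.

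**Assumption 1.** We have $m\to\infty$, and

- (i) $\sup_n\mathbb E|h-\theta_n|^q<\infty$ for every $q$;
- (ii) $s\zeta_1\ge m^{-o(1)}$ and $2\le k\le m^{o(1)}$;
- (iii) $p\le1/2$ and $m\le N\le m^{C_0}$ for some constant $C_0$.

**Theorem 2.** *Under Assumption 1, $\ell(\theta_n)\overset d\to\chi_1^2$. Suppose also that $k/r\to\infty$ and $N/(mr)\to\infty$. Then $\hat\theta_n-\check\theta_n=o_p(v_n)$, and for all fixed $z>\eta>0$, with probability tending to one,*
$$[\hat\theta_n\pm(z-\eta)v_n]\subset\{\theta:\ell(\theta)\le z^2\}\subset[\hat\theta_n\pm(z+\eta)v_n].$$

The proof is in Appendix A.6.

Assumption 1 implies $r\le m^{o(1)}$, so $k$ and $N$ can be chosen to meet the additional conditions whenever $s/r\to\infty$. Folds then cost nothing to first order. In contrast, applying Owen's EL to $m$ disjoint trees inflates the variance by the factor $r$.

## 3. Higher-order asymptotics and Bartlett correction

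A Bartlett correction changes only the scale of the statistic. It can succeed only if the leading third and fourth cumulants of the signed root of $\ell$ already vanish. The path terms in $L_3$ are needed for this. They describe two disjoint trees that both overlap a third, an interaction that the sample skewness of pseudo-values misses.

For example, take the complete $U$-statistic with $h=Z_1Z_2$ and $Z_i\sim\mathcal N(1,1)$. A formal expansion gives the signed root of jackknife EL the third cumulant $-3n^{-1/2}$, and the normalized path terms have mean $3n^{-1/2}$ to leading order. This calculation is only motivation and is not used below.

Define
$$\Gamma_3=\sum_{\mathbf b\in\mathcal C_3}1\{b_2\sim b_3\}g_{\mathbf b},\qquad \Gamma_4=\sum_{\mathbf b\in\mathcal C_4}\big[\phi(b_2,b_3,b_4)-1\{b_1\not\sim b_2,\ b_3\sim b_4\}\big]g_{\mathbf b}.$$
The Bartlett factor and the corrected statistic are
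$$\hat\gamma=\frac{\Gamma_4+L_4/4}{V^2}+\frac{2\Gamma_3^2-2\Gamma_3L_3+\frac5{12}L_3^2}{V^3},\qquad \tilde\ell(\theta)=\frac{\ell(\theta)}{1+\hat\gamma}. \tag{3}$$
We set $\hat\gamma=0$ if $V\le0$, and otherwise truncate it to $[-1/2,1/2]$. Without overlaps, (3) is the classical factor $\frac12\sum g_b^4/V^2-\frac13(\sum g_b^3)^2/V^3$.

The full polynomial $\Xi$ need not be computed. Theorems 2–5 hold both for (1) and for its *quartic version*, in which $\log\Xi$ is replaced by the first four terms of (2).

> **Algorithm 1: Bartlett corrected EL for ensembles**
>
> 1. Split the data into $K$ folds and grow trees on randomly selected unions of $k$ folds.
> 2. For a candidate $\theta$, compute $S,V,L_3,L_4,\Gamma_3,\Gamma_4$. These sums have $O(B\Delta^3)$ terms.
> 3. Maximize $\lambda S-\lambda^2V/2+\lambda^3L_3/6+\lambda^4L_4/24$ over the largest interval containing $0$ on which it is nonnegative. Let $\ell(\theta)$ be twice the supremum.
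> 4. Retain $\theta$ if $\tilde\ell(\theta)$ is at most the $(1-\alpha)$ quantile of $\chi^2_1$.

The sharpest rate uses Cramér's condition for a single tree.

**Assumption 2.** $\limsup_n\sup_{|u|\ge1}|\mathbb Ee^{iuh}|<1$.

**Theorem 3.** *Suppose that Assumption 1 holds and $N\le m^{2-\delta}$ for some fixed $\delta\in(0,1)$. Then*
$$\text{(i)}\quad \operatorname{err}(\tilde\ell(\theta_n))\le\frac{m^{1/2+o(1)}}N.$$
*If Assumption 2 also holds, then*
$$\text{(ii)}\quad \operatorname{err}(\tilde\ell(\theta_n))\le\frac{m^{o(1)}}N.$$
*Evaluating $\tilde\ell$ at another nonrandom point $\theta_n^*$ adds at most $m^{1/2+o(1)}|\theta_n^*-\theta_n|$ to either bound. Theorem 2 also holds with $\tilde\ell$ in place of $\ell$.*

The proof is in Appendices A.5 and A.6.

For $N=m^{2-\delta}$, the two bounds are $m^{-3/2+\delta+o(1)}$ and $m^{-2+\delta+o(1)}$. Part (i) applies even to the binary votes of classification trees.

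Incompleteness is essential in part (i). Take $s=k=2$, $h=Z_1+Z_2$ and Bernoulli$(1/2)$ data, and use all pairs. The statistic is then a function of a binomial count, so it has atoms of order $m^{-1/2}$, and its error is at least of that order. Randomly discarding most of the pairs lowers the error to nearly $m^{-3/2}$.

Definitions (1)–(3) make sense for any symmetric, reflexive relation $\sim$. The next result holds in this generality and is nonasymptotic.

**Assumption 3.** The variables $g_1,\dots,g_B$ have mean zero and satisfy $|g_b|\le A$. Two subfamilies are independent whenever no index of one is related by $\sim$ to an index of the other. Each index is related to at most $\Delta$ indices. Finally, $\sigma^2=\mathbb V(\sum_bg_b)>0$, and $\epsilon$ is a number with
$$\epsilon\ge A^3B\Delta^2/\sigma^3.$$

**Theorem 4.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, under Assumption 3,*

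- *(i) $\operatorname{err}(\ell)+\operatorname{err}(\tilde\ell)\le C_\eta\epsilon^{1-\eta}$;*
- *(ii) if $G\sim\mathcal N(0,1)$ is independent of the data and $\epsilon^{1-\eta}\le\tau\le1$, then*
$$\operatorname{err}\left(\frac{(\tilde\ell^{1/2}+\tau G)^2}{1+\tau^2}\right)\le C_\eta\epsilon^{4-\eta}.$$

The proof is in Appendix A.3.

For a bounded, nondegenerate $M\times M$ two-way clustered array, we have $B=M^2$, $\Delta=2M-1$ and $\sigma^2\asymp M^3$. Hence $\epsilon\asymp M^{-1/2}$, and (ii) gives an error of nearly $M^{-2}$. Dyadic data behave in the same way. For bounded ensembles, (ii) gives an error of nearly $m^{-2}$ for every $N$ allowed by Assumption 1, at the price of the added noise.

## 4. Application to honest random forests

Let $Z_i=(X_i,Y_i)$, and let $h$ be a tree's prediction of $\mu(x_0)=\mathbb E[Y\mid X=x_0]$.

**Assumption 4.** The features are uniform on $[0,1]^d$. The functions $\mu(x)$ and $\mathbb E[Y^2\mid X=x]$ are Lipschitz, $\inf_x\mathbb V(Y\mid X=x)>0$, and $\sup_x\mathbb E[|Y|^q\mid X=x]<\infty$ for all $q$. The trees are symmetric and have the following properties, in the sense of Wager and Athey (2018).

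- *Honest:* the responses averaged in the leaves are not used to choose splits.
- *Regular:* each split leaves at least a fraction $\alpha_0\in(0,0.2]$ of the estimation observations on each side, and each leaf contains between $k_0$ and $2k_0-1$ of them, for fixed $k_0$.
- *Random-split:* at each step, each feature is split with probability at least $p_0/d$, where $p_0>0$.

Put
$$\beta_{\min}=\left(1+\frac{p_0}{d}\,\frac{\log(1-\alpha_0)}{\log\alpha_0}\right)^{-1}.$$

**Theorem 5.** *Suppose that Assumption 4 holds and*
$$\sup_x\ \sup_{|u|\ge1/(2k_0)}|\mathbb E[e^{iuY}\mid X=x]|<1. \tag{4}$$
*Take $s\asymp n^\beta$ with $\beta_{\min}<\beta<1$, $k=\lceil(\log n)^{d+1}\rceil$, and $N=m^{2-\delta}$ with $\delta\in(0,1)$. Then*
$$\operatorname{err}\big(\tilde\ell(\mu(x_0))\big)\le n^{o(1)}\left\{n^{-(2-\delta)(1-\beta)}+n^{-(\beta/\beta_{\min}-1)/2}\right\}.$$
*Without (4), the same bound holds with $3/2-\delta$ in place of $2-\delta$ in the first exponent. In both cases, all conclusions of Theorem 2 hold for $\tilde\ell$.*

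The proof is in Appendix A.7.

The second term comes from the bias of the trees. It is dominated by the first once $\beta\ge5\beta_{\min}/(1+4\beta_{\min})$. In that range, under (4), the interval for $\mu(x_0)$ has oracle length and coverage error nearly $(s/n)^2$, and it uses fewer than $(n/s)^2$ trees on average.

## Appendix A. Proof of main results

### A.1 Preliminaries

Suppose that Assumption 3 holds. The statistics are invariant under rescaling of $g$, so take $\sigma=1$. Constants $C$ and $c$ may depend on $\eta$ and on fixed moment orders, but not on the graph or the distribution. We may assume that $\epsilon$ is small, since otherwise Theorem 4 is trivial. From $1=\sigma^2\le A^2B\Delta$ we obtain
$$A\Delta\le\epsilon,\qquad 1/B\le A\epsilon,\qquad A^jB\Delta^{j-1}\le\epsilon^{j-2}\quad(j\ge3). \tag{5}$$

A *cluster sum of degree $j$* is a function $\Gamma(x)=\sum_{\mathbf b\in\mathcal C_j}c(\mathbf b)x_{\mathbf b}$ with bounded nonrandom coefficients. Counting labelled trees gives $|\mathcal C_j|\le j^{j-2}B\Delta^{j-1}$. We use the seven cluster sums $S,V,L_3,L_4,L_5,\Gamma_3,\Gamma_4$. In the quartic version, $L_j$ is read as zero for $j\ge5$.

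Let $W(x)\in\mathbb R^7$ have coordinates $\epsilon^{1-j}\{\Gamma(x)-\mathbb E\Gamma(g)\}$, where $j$ is the degree of $\Gamma$. Its first coordinate is $S(x)$. We write $\ell(x)$ and $\tilde\ell(x)$ for the statistics computed from a vector $x$, and omit the argument when $x=g$.

If $\max_b|x_b-g_b|\le a/B$, then (5) and a telescoping of each product give
$$|x_b|\le(1+\epsilon a)A,\qquad|\Gamma(x)-\Gamma(g)|\le Ca\{\epsilon(1+\epsilon a)\}^{j-1}. \tag{6}$$

Let $T=T(W)$ be the polynomial of Lemma 2. By Lemma 3 and Markov's inequality, $|W|\le\epsilon^{-\eta/5}$ with probability at least $1-C\epsilon^4$. The gradient of $T$ is bounded on $\{|w|\le1/\epsilon\}$. Hence, on this event, Lemma 2 and (6) give
$$\big|\tilde\ell(x)^{1/2}-|T|\big|\le C(\epsilon^{4-\eta}+a)\quad\text{whenever }\max_b|x_b-g_b|\le a/B,\ a\le1. \tag{7}$$

Suppose now that, for some $H\in[1,\epsilon^{-4}]$,
$$|\mathbb E\cos(tT)-e^{-t^2/2}|\le C\epsilon^4\qquad(|t|\le H). \tag{8}$$
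Multiplying $T$ by an independent random sign gives a variable with characteristic function $\mathbb E\cos(tT)$. Esseen's smoothing inequality (Feller, 1971, XVI.3) therefore yields
$$\operatorname{err}(T^2)\le C\int_0^H|\mathbb E\cos(tT)-e^{-t^2/2}|\frac{dt}t+\frac CH\le C\epsilon^4\log\frac1\epsilon+\frac CH.$$
For $t\le\epsilon^2$ we bounded the difference by $Ct^2$. Since $|\mathcal N(0,1)|$ has a bounded density, (7) now gives, for nonrandom $a\le1$,
$$\operatorname{err}(\tilde\ell(x))\le C(\epsilon^{4-\eta}+a+1/H). \tag{9}$$

### A.2 Proof of Theorem 1

Disjoint trees are independent, so each nonempty term of (1) has mean zero at $\theta_n$. This proves part 1. Part 2 follows from Lemma 1 and $\Xi(0)=1$.

Without overlaps, $\Xi(\lambda)=\prod_b(1+\lambda g_b)$. The set $\Lambda$ lies in the interval on which every factor is positive, and $\log\Xi$ is concave there. Hence the supremum over $\Lambda$ equals the supremum over that interval, which is Owen's dual problem. This proves part 3.

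In part 4, all $g_b$ have the same strict sign, so $\Xi$ increases to infinity along a half-line. $\square$

### A.3 Proof of Theorem 4

Lemma 5 gives (8) with $H=\epsilon^{-1+\eta}$, and (9) proves (i) for $\tilde\ell$. On the event used in (7), we have $\hat\gamma=O(\epsilon^2)$, so $|\ell^{1/2}-\tilde\ell^{1/2}|\le C\epsilon$. This proves (i) for $\ell$.

For (ii), the variables $(|T|+\tau G)^2$ and $(T+\tau G)^2$ have the same law. Adding $\tau G$ multiplies the difference of characteristic functions in (8) by $e^{-\tau^2t^2/2}$. The product is $O(\epsilon^4)$ for $|t|\le\epsilon^{-1+\eta/2}$ by Lemma 5, and it is at most $2\exp(-\epsilon^{-\eta}/2)$ for larger $|t|$. Repeat the derivation of (9) with $H=\epsilon^{-4}$ and reference law $\mathcal N(0,1+\tau^2)$. $\square$

### A.4 Reduction of an ensemble to Assumption 3

Suppose that Assumption 1 holds.

*Two-stage selection.* Write $\rho_\iota=\rho_\iota'\rho_\iota''$, with independent Bernoulli factors of means $2p$ and $1/2$. Call $\iota$ a *candidate* if $\rho_\iota'=1$. Label the candidates $1,\dots,B'$ and attach a tree to each.

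The number of candidates containing a given fold is binomial with mean $2N/m$. By Chernoff's bound, with probability at least $1-m^{-3}$, we have $N\le B'\le3N$ and every candidate overlaps at most
$$\Delta=\lceil20k(N/m)\log m\rceil=Nm^{-1+o(1)}$$
candidates. Condition on such a candidate set. All bounds below are uniform over these sets.

*Truncation.* Put $\xi=h-\theta_n$. By Assumption 1(i) and a diagonal argument, there is $A$ with $2\le A\le m^{o(1)}$ for which $\mathbb E[(1+\xi^2)1\{|\xi|>A/2\}]$ decays faster than every power of $m$. Define
$$e_n=\mathbb E[\xi1\{|\xi|\le A/2\}],\qquad\xi^\circ=\xi1\{|\xi|\le A/2\}-e_n.$$
Then $|\xi^\circ|\le A$, and both $|e_n|$ and $\|\xi-\xi^\circ\|_2$ decay faster than every power of $m$. The Hájek projection is an $L^2$ contraction. Hence the quantities $\zeta_1^\circ,\zeta_s^\circ,v_n^\circ$ of the kernel $\xi^\circ$ are asymptotic to $\zeta_1,\zeta_s,v_n$.

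*Variance.* Put $g_b=\rho_b''\xi_b^\circ$ for $b\le B'$, and $\sigma^2=\mathbb V(\sum_bg_b)$. If observation $i$ lies in $d_i$ candidates, then $\sum_id_i=B's$. The Hájek projection and the Cauchy–Schwarz inequality give
$$\tfrac14(B'v_n^\circ)^2\le\tfrac14\zeta_1^\circ\sum_id_i^2\le\sigma^2\le A^2B'\Delta. \tag{10}$$
Thus $\sigma=Nm^{-1/2+o(1)}$, and Assumption 3 holds for these $B'$ variables with $\epsilon=m^{-1/2+o(1)}$. We take $\epsilon\ge m^{-1/2}$ and apply Appendix A.1 to $g/\sigma$.

Variables equal to zero do not affect (1)–(3). The statistics at $\theta$ are therefore those computed from $x_b=\rho_b''(h_b-\theta)/\sigma$. With probability at least $1-m^{-3}$, no candidate is truncated. On that event, for all $\theta$,
$$\max_b|x_b-g_b/\sigma|\le a(\theta)/B',\qquad a(\theta)=B'(|\theta-\theta_n|+|e_n|)/\sigma. \tag{11}$$

### A.5 Proof of Theorem 3

Fix $\eta\in(0,\delta/4)$. Let $H=\sigma/A$ in case (i), and $H=\sigma m^{1/2-\eta}$ in case (ii). For large $n$, we have $1\le H\le\epsilon^{-4}$.

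Lemma 5 gives the bound in (8) for $|t|\le m^{1/2-\eta}$, and Lemma 6 gives it for the remaining $|t|\le H$. By (9) and (11),
$$\operatorname{err}(\tilde\ell(\theta_n^*))\le C\{\epsilon^{4-\eta}+1/H+a(\theta_n^*)+m^{-3}\}.$$
This bound is trivial if $a(\theta_n^*)>1$. Its terms satisfy the following:

- $\epsilon^{4-\eta}\le m^\eta/N$;
- $a(\theta_n^*)\le m^{1/2+o(1)}|\theta_n^*-\theta_n|+m^{-3}$;
- $1/H=m^{1/2+o(1)}/N$ in case (i), and $1/H=m^{\eta+o(1)}/N$ in case (ii).

Averaging over candidate sets adds at most $m^{-3}$. Since $\eta$ is arbitrary, the error bounds follow. The last assertion is proved next. $\square$

### A.6 Proof of Theorem 2

We treat $\ell$ and $\tilde\ell$ together. The $\chi^2_1$ limit follows from (9) with $H=\epsilon^{-1/2}$, from (11), and from $\hat\gamma=o_p(1)$.

*Shape of the region.* Work on the event that (11) holds, $|W|\le\epsilon^{-1/8}$, and $B\ge B'/3$. Its probability tends to one. Write $a=a(\theta)$, and note that $S(x)=B(\hat\theta_n-\theta)/\sigma$.

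If $a\le\epsilon^{-1/4}$, then $|W(x)|\le C\epsilon^{-1/4}$ by (6). By Lemma 2, the square roots of both statistics equal $|S(x)|+O(\epsilon^{1/2})$.

If $a>\epsilon^{-1/4}$, then $|S(x)|\ge a/4$. Put $x'=x/(1+\epsilon a)$. By (6),
$$|x_b'|\le A/\sigma,\qquad |V(x')|\le C,\qquad |S(x')|\ge\epsilon^{-1/4}/8.$$
By (12) below, the log-likelihood of $x'$ is at least $\lambda S(x')-C\lambda^2$ for $|\lambda|\le1$. Thus $\Lambda$ contains the segment from $0$ to $\operatorname{sign}S(x')$, and $\ell(x)=\ell(x')\ge c\epsilon^{-1/4}$. Also $\tilde\ell\ge2\ell/3$.

These two cases prove the inclusions with $\sigma/B$ in place of $v_n$.

*Efficiency.* By Hoeffding's decomposition, two different trees sharing $j$ observations have covariance at most $j\zeta_1+(j/s)^2\zeta_s$. Two independent uniform members of $I_n$ share a number of folds with mean $k/m$ and second moment at most $k/m+k^2/m^2$. Apply these facts to $\xi^\circ$ and average over all candidate sets:
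$$\mathbb E\sigma^2\le(Nv_n^\circ)^2\left\{1+O\left(\frac rk+\frac rm+\frac{rm}N\right)\right\}=(Nv_n^\circ)^2\{1+o(1)\}.$$

Given the candidates, $\sigma^2-(B'v_n^\circ)^2/4$ is the variance of
$$\sum_bg_b-\frac{B'}{2m}\sum_{i=1}^nh_1^\circ(Z_i),\qquad h_1^\circ(z)=\mathbb E[\xi^\circ\mid Z_1=z].$$
Since $\mathbb EB'^2\ge4N^2$, the expectation of this variance is $o(N^2v_n^2)$. Moreover, $B/N\to1$ and $B'/N\to2$ in probability. It follows that
$$\sigma/B=v_n\{1+o_p(1)\},\qquad\hat\theta_n-\theta_n=\frac1m\sum_ih_1^\circ(Z_i)+o_p(v_n).$$
Because $r/m\to0$, Hoeffding's decomposition gives the same linear approximation for $\check\theta_n$. $\square$

### A.7 Proof of Theorem 5

Condition on the features, the auxiliary randomness, and the responses used for splitting. By honesty, $h$ is then an average of between $k_0$ and $2k_0-1$ independent responses. This gives Assumption 1(i) and $\inf_n\zeta_s>0$. It also shows that (4) implies Assumption 2.

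Under Assumption 4, Wager and Athey (2018, Theorems 3 and 5 and Corollary 6) give
$$|\theta_n-\mu(x_0)|=O\big(s^{-(1/\beta_{\min}-1)/2}\big),\qquad r=O((\log s)^d).$$
Since $m\asymp n^{1-\beta}$ and $\binom Kk\ge m^2$, the rest of Assumption 1 holds. In addition, $k/r\to\infty$ and $N/(mr)\to\infty$. Finally,
$$m^{1/2}|\theta_n-\mu(x_0)|=O\big(n^{-(\beta/\beta_{\min}-1)/2}\big).$$
Apply Theorem 3 with $\theta_n^*=\mu(x_0)$. $\square$

## Appendix B. Auxiliary lemmas

Lemmas 2–5 use the setting of Appendix A.1. The first lemma is Dobrushin's argument (see Scott and Sokal, 2005), which we include to fix the constants.

**Lemma 1.** *If $|g_b|\le A$, then $\Xi$ has no zero in the complex disc $|\lambda|\le1/(4A\Delta)$, and $|\log\Xi|\le B/\Delta$ there.*

**Proof.** Let $\Xi_U$ be (1) restricted to indices in $U$. We show by induction on $|U|$ that $\Xi_U\ne0$ and
$$|\Xi_U/\Xi_{U\setminus b}-1|\le1/(2\Delta)\qquad(b\in U).$$
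We have $\Xi_U=\Xi_{U\setminus b}+\lambda g_b\Xi_{U'}$, where $U'=\{b'\in U:b'\not\sim b\}$. The set $U'$ is obtained from $U\setminus b$ by fewer than $\Delta$ deletions. By induction,
$$|\Xi_{U'}/\Xi_{U\setminus b}|\le\{1-1/(2\Delta)\}^{-\Delta}\le2,$$
which proves the claim. Now $\log\Xi$ is a sum of $B$ logarithms of such ratios, each of modulus at most $1/\Delta$. $\square$

For a vector with $|x_b|\le2A$, Lemma 1, Cauchy's estimate and (5) give
$$|L_j(x)|/j!\le(B/\Delta)(8A\Delta)^j\le8^j\epsilon^{j-2}\qquad(j\ge3). \tag{12}$$
Note that $\mathbb EV=1$. Write $\mu_j=\mathbb EL_j$, $D_2=V-1$, $D_3=L_3-\mu_3$, and
$$\gamma=\mathbb E\Gamma_4+\tfrac14\mu_4+2(\mathbb E\Gamma_3)^2-2\mu_3\mathbb E\Gamma_3+\tfrac5{12}\mu_3^2=O(\epsilon^2).$$

**Lemma 2 (Expansion of the signed root).** *There is a polynomial in $W$,*
$$T=S+R_1+R_2+R_3-\tfrac12\gamma S+R',$$
*such that $R_j$ is homogeneous of degree $j+1$ with coefficients $O(\epsilon^j)$, $R'$ is homogeneous of degree $2$ with coefficients $O(\epsilon^3)$, and*
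$$R_1=\tfrac16\mu_3S^2-\tfrac12SD_2,$$
$$R_2=\tfrac38SD_2^2+\tfrac16S^2D_3-\tfrac5{12}\mu_3S^2D_2+(\tfrac1{24}\mu_4+\tfrac19\mu_3^2)S^3.$$
*If $|x_b|\le2A$ and $|W(x)|\le M$, where $1\le M\le\epsilon^{-1/2}$, then $\hat\gamma(x)=O(\epsilon^2)$ and*
$$\big|\tilde\ell(x)^{1/2}-|T(W(x))|\big|\le C\epsilon^4M^5.$$

**Proof.** Evaluate all sums at $x$. Put $y=\epsilon S$ and $l_j=\epsilon^{2-j}L_j$. Then
$$\epsilon^2\log\Xi(u/\epsilon)=yu-\psi(u),\qquad\psi(u)=\frac V2u^2-\sum_{j\ge3}\frac{l_j}{j!}u^j.$$
Both $|y|$ and $|V-1|$ are at most $\epsilon M$. By (12), $\psi''\ge1/4$ on a fixed interval $[-c,c]$. For small $\epsilon$, the concave function $yu-\psi(u)$ is negative at both endpoints. Therefore
$$\epsilon^2\ell=2\psi^*(y),\qquad\psi^*(y)=\max_{|u|\le c}\{yu-\psi(u)\}.$$

By (12) and the analytic inverse function theorem, $(\psi^*)'=(\psi')^{-1}$ is analytic and uniformly bounded on a fixed complex disc. The function $2\psi^*(y)/y^2$ equals $1/V$ at zero, so it has a uniformly bounded analytic square root on a smaller fixed disc. Series inversion gives
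$$2\psi^*(y)=\frac{y^2}V+\frac{l_3y^3}{3V^3}+\left(\frac{l_4}{12V^4}+\frac{l_3^2}{4V^5}\right)y^4+\cdots.$$
Consequently $\ell=R^2$, where
$$R=S\left\{V^{-1/2}+\frac{l_3y}{6V^{5/2}}+\left(\frac{l_4}{24V^{7/2}}+\frac{l_3^2}{9V^{9/2}}\right)y^2+c_3y^3\right\}+O(\epsilon^4M^5),$$
and $c_3$ is a fixed polynomial in $V^{-1/2},l_3,l_4,l_5$.

For each of our cluster sums of degree $j\ge2$, $\epsilon^{2-j}\Gamma$ is a bounded constant plus a coordinate of $\epsilon W$. Hence the expression in braces is $f_1(\epsilon W)$, and $\hat\gamma=\epsilon^2f_2(\epsilon W)$, where $f_1$ and $f_2$ have uniformly bounded derivatives near zero. Moreover, $f_1(0)=1$ and $\epsilon^2f_2(0)=\gamma$.

Expand $Sf_1(\epsilon W)\{1+\epsilon^2f_2(\epsilon W)\}^{-1/2}$ through order $\epsilon^3$. The terms from $f_1$ alone are $S+R_1+R_2+R_3$. The other terms are $-\gamma S/2+R'$, and the remainder is $O(\epsilon^4M^5)$. $\square$

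Write $\kappa$ for a joint cumulant, and $S^{[q]}$ for $q$ arguments equal to $S$.

**Lemma 3 (Cumulant bounds).** *For $d,q\ge0$ with $d+q\ge2$,*
$$|\kappa(W_{i_1},\dots,W_{i_d},S^{[q]})|\le C_d^{\,q+1}q!\,\epsilon^{d+q-2}.$$
*In particular, every moment of $W$ is bounded by a constant depending only on its order.*

**Proof.** We use the following inequality of Féray, Méliot and Nikeghbali (2016, Chapter 9). If bounded variables $U_1,\dots,U_j$ have a dependency graph with $t$ spanning trees, then
$$|\kappa(U_1,\dots,U_j)|\le2^{j-1}\,t\prod_i\|U_i\|_\infty.$$

Expand the cumulant of $d+q$ cluster sums, of total degree $D$, by multilinearity, and apply this inequality to the products $g_{\mathbf b}$. Two products are adjacent when they contain related indices. Each tuple $\mathbf b$ is connected. Hence every spanning tree on the products lifts to a spanning tree of the overlap graph of the concatenated $D$-tuple, and different trees have different lifts.

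There are at most $D^{D-2}B\Delta^{D-1}$ pairs consisting of a $D$-tuple and a spanning tree of its overlap graph. For $D\ge3$, (5) therefore bounds the cumulant by $C_d2^qD^D\epsilon^{D-2}$. Passing to the coordinates of $W$ divides it by $\epsilon^{D-d-q}$. Since $D\le5d+q$, we have $D^D\le C_d^{q+1}q!$. The only case with $D=2$ is $\kappa(S,S)=1$. $\square$

**Lemma 4 (Cancellation).** *The cumulants of $T$ satisfy $\kappa_1(T)=O(\epsilon)$ and $\kappa_q(T)=O(\epsilon^{q-2})$ for each $q\ge2$. Furthermore,*
$$\kappa_3(T)=O(\epsilon^3),\qquad\kappa_4(T)=O(\epsilon^4),\qquad\mathbb ET^2=1+O(\epsilon^4).$$

**Proof.** *Power counting.* A monomial of degree $d$ in $T$ has coefficient $O(\epsilon^{d-1+e})$, where $e=2$ for the terms in $-\gamma S/2+R'$, and $e=0$ otherwise.

Consider $q$ such monomials, with $D$ factors in total. By the formula of Leonov and Shiryaev (1959), their joint cumulant is a sum, over partitions $\pi$ of the factors that connect all the monomials, of the product of the cumulants of the blocks. Since $\mathbb EW=0$, partitions with singletons contribute nothing. By Lemma 3, the contribution of $\pi$ is
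$$O\big(\epsilon^{\,2(D-|\pi|)-q+\sum e}\big).$$
Connectedness gives $D-|\pi|\ge q-1$, and the absence of singletons gives $D-|\pi|\ge D/2$. This proves the first two claims. Moreover, the exponent is at least $q$ unless
$$\textstyle\sum e=0,\qquad D-|\pi|=q-1,\qquad D\le2q-2. \tag{13}$$

*Bartlett identities.* Let subscripts $1,2,3$ refer to $S,V,L_3$, so that, for example, $\kappa_{112}=\kappa(S,S,V)$. Since $\mathbb E\,\Xi\equiv1$, both
$$\Xi'''(0)=S^3-3SV+L_3\quad\text{and}\quad\Xi''''(0)=S^4-6S^2V+3V^2+4SL_3+L_4$$
have mean zero. These involve only $L_1,\dots,L_4$, so the resulting identities also apply to the quartic version:
$$\kappa_{111}=3\kappa_{12}-\mu_3,\qquad\kappa_{1111}-6\kappa_{112}+3\kappa_{22}+4\kappa_{13}+\mu_4=0. \tag{14}$$

*Third cumulant.* By (13) and (14), up to $O(\epsilon^3)$,
$$\kappa_3(T)=\kappa_{111}+3\kappa(S,S,R_1)=\kappa_{111}+\mu_3-3\kappa_{12}=0.$$

*Fourth cumulant.* By (13), up to $O(\epsilon^4)$, $\kappa_4(T)$ is the sum of $\kappa_{1111}$ and the three terms
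$$\begin{aligned}
4\kappa(S,S,S,R_1)&=-6\kappa_{112}+(4\mu_3-6\kappa_{12})\kappa_{111},\\
4\kappa(S,S,S,R_2)&=9\kappa_{12}^2+4\kappa_{13}-10\mu_3\kappa_{12}+\mu_4+\tfrac83\mu_3^2,\\
6\kappa(S,S,R_1,R_1)&=12\,\mathbb V\{(\tfrac13\mu_3-\tfrac12\kappa_{12})S-\tfrac12D_2\}\\
&=3\kappa_{22}+\tfrac43\mu_3^2-8\mu_3\kappa_{12}+9\kappa_{12}^2.
\end{aligned}$$
The second identity in (14) reduces this sum to
$$(4\mu_3-6\kappa_{12})\kappa_{111}+18\kappa_{12}^2-18\mu_3\kappa_{12}+4\mu_3^2,$$
which vanishes by the first identity.

*Second moment.* By Lemma 3, monomials of odd degree in $W$ have mean $O(\epsilon)$. Thus, up to $O(\epsilon^4)$,
$$\begin{aligned}
\mathbb ET^2+\gamma&=\mathbb E\big[S^2-S^2D_2+\tfrac13\mu_3S^3+S^2D_2^2+\tfrac13S^3D_3-\mu_3S^3D_2+(\tfrac1{12}\mu_4+\tfrac14\mu_3^2)S^4\big]\\
&=1+\kappa_{22}-\kappa_{112}+\kappa_{13}+\tfrac14\mu_4+2\kappa_{12}^2-2\mu_3\kappa_{12}+\tfrac5{12}\mu_3^2,
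\end{aligned}$$
where we used (14).

In the expansions of $SV$, $SL_3$ and $(S^2-V)V$, every disconnected tuple has an isolated entry, and so contributes mean zero. The connected tuples are exactly those in the definitions of $\Gamma_3$ and $\Gamma_4$. Therefore
$$\mathbb E\Gamma_3=\mathbb E[SV]=\kappa_{12},$$
$$\mathbb E\Gamma_4=\mathbb E[SL_3]-\mathbb E[(S^2-V)V]=\kappa_{13}-\kappa_{112}+\kappa_{22}.$$
The expression for $\mathbb ET^2+\gamma$ is thus $1+\gamma$. $\square$

**Lemma 5 (Low frequencies).** *For $\eta\in(0,1)$ and real $|t|\le\epsilon^{-1+\eta}$,*
$$|\mathbb E\cos(tT)-e^{-t^2/2}|\le C\epsilon^4.$$

**Proof.** Put $Q=T-S$, so that $\|Q\|_q\le C_q\epsilon$. Fix an integer $J\ge\max(12,4/\eta)$ and define the entire function
$$\Psi(t)=\sum_{j<J}\frac{(it)^j}{j!}\mathbb E[e^{itS}Q^j].$$
For real $t$, we have $|\mathbb Ee^{itT}-\Psi(t)|\le C(\epsilon|t|)^J$. This is $O(\epsilon^4)$ in the stated range. It also shows that the two functions have the same Taylor coefficients below order $12$.

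For complex $|t|\le c/\epsilon$, the cumulant series of $S$ converges by Lemma 3, and
$$\mathbb Ee^{itS}=\exp\{-t^2/2+O(\epsilon|t|^3)\}.$$
Differentiating the joint moment generating function gives
$$\mathbb E\Big[e^{itS}\prod_{l=1}^dW_{i_l}\Big]=\mathbb Ee^{itS}\sum_\pi\prod_{U\in\pi}\sum_{q\ge0}\frac{(it)^q}{q!}\kappa\big((W_{i_l})_{l\in U},S^{[q]}\big),$$
where $\pi$ ranges over the partitions of $\{1,\dots,d\}$. The identity holds near zero and extends to the disc by analyticity. By Lemma 3, each inner series is $O(1+|t|)$.

For each monomial of $Q$, of degree $d$, its coefficient times $(1+|t|)^d$ is $O(\epsilon(1+|t|)^2)$ on this disc. Hence
$$|e^{t^2/2}\Psi(t)|\le Ce^{C\epsilon|t|^3}\sum_{j<J}\{\epsilon(1+|t|)^3\}^j\le C'e^{C'\epsilon|t|^3}. \tag{15}$$
For real $t$ with $\epsilon^{-1/3}/2\le|t|\le\epsilon^{-1+\eta}$, this gives $|\Psi(t)|\le Ce^{-t^2/4}=O(\epsilon^4)$, as required.

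It remains to treat $|t|\le\epsilon^{-1/3}/2$. By (15), $e^{t^2/2}\Psi(t)$ is bounded on the disc of radius $\epsilon^{-1/3}$. By Cauchy's estimate, its Taylor terms of order at least $12$ sum to $O(\epsilon^4t^{12})$.

Below order $12$, its real part on the real axis has the Taylor coefficients of
$$\exp\Big\{\frac{t^2}2+\sum_{q\text{ even}}\kappa_q(T)\frac{(it)^q}{q!}\Big\}\cosh\Big\{\sum_{q\text{ odd}}\kappa_q(T)\frac{(it)^q}{q!}\Big\}.$$
By Lemma 4, these two factors equal $1+\kappa_1(T)^2t^2/2$ and $1-\kappa_1(T)^2t^2/2$, with coefficient errors $O(\epsilon^4)$. Their product is $1$ to the same accuracy. Thus
$$|\operatorname{Re}\Psi(t)-e^{-t^2/2}|\le C\epsilon^4(1+t^{12})e^{-t^2/2}\le C'\epsilon^4.\qquad\square$$

**Lemma 6 (Smoothing by subsample selection).** *In the setting of Appendices A.4 and A.5, for large $n$,*
$$|\mathbb Ee^{itT}|\le m^{-2}\qquad(m^{1/2-\eta}\le|t|\le H).$$

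**Proof.** Here $S=\sum_b\rho_b''\xi_b^\circ/\sigma$. Put $u=t/\sigma$ and $w=\min(1,u^2)$. In both cases, $|u|\le m^{1/2-\eta}$.

*Step 1: one tree.* Uniformly in the stated range,
$$\mathbb E\sin^2(u\xi^\circ/2)\ge m^{-o(1)}w. \tag{16}$$
In case (i), $|u\xi^\circ|\le1$, so the left side is at least $u^2\zeta_s^\circ/8\ge u^2s\zeta_1^\circ/8$.

In case (ii), Assumption 2 and the truncation bound give a positive constant lower bound for $1\le|u|\le m$. For $|u|<1$, use $\sin^2(2y)\le4\sin^2y$ repeatedly until the frequency lies in $[1,2)$.

*Step 2: a set of trees.* Let $\nu=\lceil m^\eta/w\rceil$. We have $u^{-2}\le N^2m^{-2+2\eta+o(1)}$. Since $N\le m^{2-\delta}$ and $\eta<\delta/4$, it follows that $\nu\le N\le B'$.

Color the candidates with $\Delta$ colors so that each color class is disjoint. List them class by class, with larger classes first, and let $\mathcal J$ consist of the first $\nu$. This set meets at most $\chi=\lceil\nu\Delta/B'\rceil$ classes, and
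$$\nu/\chi\ge\tfrac12\min(\nu,B'/\Delta)\ge m^\eta/2.$$

Janson (2004, Theorem 2.1) shows that a sum of $\nu$ variables in $[0,1]$, which can be split into $\chi$ families of independent variables, falls $y$ below its mean with probability at most $\exp\{-2y^2/(\chi\nu)\}$. Apply this to $\sin^2(u\xi_b^\circ/2)/(A^2w)$, with $y$ equal to half the mean of the sum. By (16),
$$\mathbb P(\Sigma<m^{\eta/2})\le\exp(-m^{\eta/2}),\qquad\Sigma:=\sum_{b\in\mathcal J}\sin^2(u\xi_b^\circ/2). \tag{17}$$

*Step 3: the nonlinear part.* Let $\mathbb E_{\mathcal J}$ integrate only over $(\rho_b'')_{b\in\mathcal J}$. An index belongs to $O(\Delta^{j-1})$ connected $j$-tuples. By (5), changing one $\rho_b''$ therefore changes each coordinate of $W$ by at most $CA/\sigma$. The bounded differences inequality gives
$$\|W-\mathbb E_{\mathcal J}W\|_q\le C_q\sqrt\nu\,A/\sigma.$$

View $Q=T-S$ as a polynomial in $W$, and set $Q_0=Q(\mathbb E_{\mathcal J}W)$. The coefficients of $Q$ are $O(\epsilon)$. Hölder's inequality and Lemma 3 give, for each fixed $q$ and large $n$,
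$$\|t(Q-Q_0)\|_q\le C_q\epsilon A|u|\sqrt\nu\le m^{-1/2+\eta/2+o(1)}\max(1,|u|)\le m^{-\eta/3}.$$
Fix an integer $J\ge9/\eta$ and put $P=\sum_{j<J}\{it(Q-Q_0)\}^j/j!$. Then $\|P\|_2\le C$ and
$$|\mathbb Ee^{itT}-\mathbb E[e^{it(S+Q_0)}P]|\le m^{-3}. \tag{18}$$

*Step 4: integrating out the selection.* The variable $Q_0$ does not depend on $(\rho_b'')_{b\in\mathcal J}$. In these variables, $P$ is a polynomial of degree at most $D=20J$. Expand it in the orthonormal functions $\prod_{b\in U}(2\rho_b''-1)$, where $U\subset\mathcal J$ and $|U|\le D$. There are at most $(\nu+1)^D$ terms, and each coefficient has modulus at most $\mathbb E_{\mathcal J}|P|$. By independence,
$$\Big|\mathbb E_{\mathcal J}\Big[e^{itS}\prod_{b\in U}(2\rho_b''-1)\Big]\Big|\le\prod_{b\in\mathcal J\setminus U}|\cos(u\xi_b^\circ/2)|\le e^{(D-\Sigma)/2}.$$
The Cauchy–Schwarz inequality and (17) now give
$$|\mathbb E[e^{it(S+Q_0)}P]|\le C(\nu+1)^D(\mathbb Ee^{-\Sigma})^{1/2}\le Cm^{2D}\exp(-m^{\eta/2}/2).$$
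Together with (18), this proves the lemma. $\square$
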